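# A short proof that the two-stage stochastic minimum $s-t$ cut problem is strongly $\mathcal{NP}$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rebennack, Prokopyev and Singh proved that the decision version of the two-stage stochastic minimum $s-t$ cut problem is strongly $\mathcal{NP}$-complete, even with two scenarios that share their terminal node. Their proof rests on the hardness of the three-terminal cut problem. We give a direct reduction from vertex cover, in which each edge of the input graph is replaced by three short paths. The two scenarios are equally likely, all first-stage costs equal 1, and all second-stage costs equal 0 or 2. The same argument covers undirected graphs and acyclic directed graphs.

**KEYWORDS**

complexity, minimum $s-t$ cut problem, two-stage stochastic programming, vertex cover

## 1 | INTRODUCTION

Let $G=(V,E)$ be an undirected graph with nonnegative edge costs, a root node $s$ and a terminal node $t$. The *minimum $s-t$ cut problem* asks for a cheapest edge set that meets every $s-t$ path, and it is solvable in polynomial time. Rebennack, Prokopyev and Singh [8] proposed the following extension, in which some edges are cut before the future costs and the terminal are revealed.

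**Definition 1.** Consider a graph $G=(V,E)$ with root $s$ and a list of $K$ scenarios. Scenario $k$ has a terminal $t^k$ and a probability $p^k\in(0,1)$, and these probabilities sum to one. Cutting an edge $f$ costs $c_f\ge 0$ in the first stage, and $d^k_f\ge0$ in the second stage under scenario $k$. A *solution* consists of edge sets $E_0,E_1,\dots,E_K$ such that $E_0\cup E_k$ meets every $s-t^k$ path, for $k=1,\dots,K$. The *two-stage stochastic minimum $s-t$ cut problem* asks for a solution that minimizes the expected cost

$$\sum_{f\in E_0}c_f+\sum_{k=1}^K p^k\sum_{f\in E_k}d^k_f. \tag{1.1}$$

In the directed version, edges and paths are directed.

The decision version is strongly $\mathcal{NP}$-complete, already for $K=2$ and $t^1=t^2$ [8, Theorem 1]. The proof in [8] encodes the three-terminal cut problem. Most of its work is therefore done by the hardness theorem of Dahlhaus et al. [2], which needs its own gadget reduction from the maximum cut problem.

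Related two-stage problems have also been studied. Khandekar et al. [6] prove that a robust min-cut problem is APX-hard. For paths instead of cuts, Goerigk et al. [3] establish hardness with two cost scenarios, and Kakimura et al. [4] with two overlapping classes of edges. The construction closest to ours is due to Chimani et al. [1, Theorem 13]. Their problem is to choose a minimum $s-t$ cut in each of two graphs so that the two cuts overlap as much as possible. They reduce from maximum cut, placing a bundle of paths for each node in the first graph and two paths for each edge in the second.

We use the same division of roles between two graphs, with a single path for each edge in the second. As in [8], we switch edges off in a scenario by giving them zero second-stage cost. The count behind our reduction is Poljak's observation [7] that subdividing an edge twice raises the size of a minimum vertex cover by exactly one.

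This note makes two contributions:

(i) We prove Theorem 1 of [8] directly from the $\mathcal{NP}$-completeness of vertex cover. The proof uses no hardness result about cuts, and it needs no infinite or large costs.

(ii) The proof shows that the problem stays hard when all first-stage costs are 1 and all second-stage costs are 0 or 2. This holds for undirected graphs and for acyclic directed graphs.

Section 2 contains the reduction and its proof, and Section 3 concludes.

## 2 | COMPUTATIONAL COMPLEXITY

We first state the two decision problems.

**Definition 2.** (Decision version).

*Instance:* The data of Definition 1, given as rational numbers, and a bound $C$.

*Question:* Does some solution have expected cost at most $C$?

**Definition 3.** (Vertex cover).

*Instance:* A simple undirected graph $H=(N,L)$ and an integer $B$ with $0\le B\le |N|$.

*Question:* Does some set $U\subseteq N$ with $|U|\le B$ contain an end of every edge in $L$?

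The following classical fact is the only outside result used in the proof.

**Lemma 1.** ([5]). *The vertex cover problem is $\mathcal{NP}$-complete.*

Take a vertex cover instance $(H,B)$. We may assume that $H$ has at least one edge and no isolated nodes. Fix an order of the two ends of each edge $e\in L$. Whenever we write $e=uv$, node $u$ is the first end and node $v$ is the second. We build a two-stage instance as follows.

- The nodes are $s$, $t$, the nodes in $N$, and three new nodes $x_e,y_e,z_e$ for each $e\in L$.
- For each $e=uv\in L$ there are three paths,
$$P_e^u=(s,u,x_e,y_e,t),\qquad P_e^v=(s,v,z_e,t),\qquad Q_e=(s,x_e,y_e,z_e,t).$$
Let $G_1$ be the union of all $P$-paths and $G_2$ the union of all $Q$-paths. Let $G=(V,E)$ be the union of $G_1$ and $G_2$, where an edge lying on several paths is included once.
- There are two scenarios, with $p^1=p^2=1/2$ and $t^1=t^2=t$.
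- Every edge has first-stage cost 1. In scenario $k$, the edges of $G_k$ cost 2 and all other edges cost 0.
- The bound is $C=|L|+B$.

Table 1 shows the idea. One edge can cut $Q_e$ together with either $P_e^u$ or $P_e^v$. The remaining path is then cut by $sv$ or $su$, which amounts to choosing an end of $e$.

**TABLE 1** Four edges of $G$, and the paths for $e=uv$ that contain them

| | $su$ | $x_ey_e$ | $z_et$ | $sv$ |
|---|:-:|:-:|:-:|:-:|
| $P_e^u$ | • | • | | |
| $Q_e$ | | • | • | |
| $P_e^v$ | | | • | • |

The construction has three immediate properties.

**(a)** *The only $s-t$ paths in $G_1$ are the $P$-paths, and the only $s-t$ paths in $G_2$ are the $Q$-paths.* Indeed, deleting $t$ from $G_k$ leaves a tree, so an $s-t$ path in $G_k$ is determined by its last edge. Each edge of $G_k$ at $t$ is the last edge of one of the listed paths.

**(b)** *Two $P$-paths through different nodes of $N$ have no common edge.* Indeed, they share only the nodes $s$ and $t$, which are not adjacent.

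**(c)** *The path $Q_e$ has no edge in common with any $P$-path or $Q$-path whose subscript differs from $e$.* Indeed, every edge of $Q_e$ has an end in $\{x_e,y_e,z_e\}$.

**Lemma 2.** *The graph $H$ has a vertex cover of size at most $B$ if and only if the constructed instance has a solution of expected cost at most $|L|+B$.*

*Proof.* "⇒" Let $U$ be a vertex cover with $|U|\le B$. Let $E_0$ consist of the edges $sw$ for $w\in U$, together with one more edge for each $e=uv\in L$. This edge is $z_et$ if $u\in U$. Otherwise $v\in U$, and the edge is $x_ey_e$. In both cases $E_0$ meets all three paths for $e$, by Table 1.

For $k=1,2$, let $E_k$ consist of all edges outside $G_k$. These edges cost nothing in scenario $k$. By (a), the set $E_0\cup E_k$ meets every $s-t$ path of $G$. We thus have a solution of expected cost $|E_0|=|L|+|U|\le |L|+B$.

"⇐" Let $E_0,E_1,E_2$ be a solution of expected cost at most $|L|+B$, and put

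$$F=E_0\cup\bigl(E_1\cap E(G_1)\bigr)\cup\bigl(E_2\cap E(G_2)\bigr).$$

Each edge of $F$ contributes at least 1 to (1.1), so $|F|\le|L|+B$. Since $E_0\cup E_k$ meets every $s-t$ path of $G_k$, the set $F$ meets every $P$-path and every $Q$-path.

For each $e\in L$, choose an edge $f_e\in F$ on $Q_e$. These edges are distinct by (c), so deleting them from $F$ leaves a set $F'$ with $|F'|\le B$. Let $U$ be the set of nodes $w\in N$ such that $F'$ meets some $P$-path through $w$. By (b), each edge of $F'$ accounts for at most one such node, so $|U|\le B$.

Now let $e=uv\in L$. By (b), at least one of $P_e^u$ and $P_e^v$ avoids $f_e$. By (c), that path also avoids all the other chosen edges. It meets $F$, so it meets $F'$, and therefore $u\in U$ or $v\in U$. Hence $U$ is a vertex cover. ■

The theorem of Rebennack, Prokopyev and Singh follows, with additional restrictions on the costs.

**Theorem 1.** *The decision version of the two-stage stochastic minimum $s-t$ cut problem on undirected graphs is strongly $\mathcal{NP}$-complete. This holds even for two equally likely scenarios with the same terminal node, with all first-stage costs equal to 1 and all second-stage costs in $\{0,2\}$.*

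*Proof.* The sets $E_0,\dots,E_K$ are a certificate, which is checked by $K$ graph searches and one evaluation of (1.1). So the problem belongs to $\mathcal{NP}$.

The constructed graph has $|N|+3|L|+2$ nodes and $|N|+7|L|$ edges, and it can be built in polynomial time. Its costs and probabilities are constants, and $C\le|N|+|L|$. Lemmas 1 and 2 therefore give $\mathcal{NP}$-hardness in the strong sense. ■

The directed case [8, Corollary 1] needs no new construction.

**Corollary 1.** *Theorem 1 also holds for directed graphs, even acyclic ones.*

*Proof.* Orient each edge according to the following order of the nodes: first $s$, then $N$, then the $x$-nodes, the $y$-nodes, the $z$-nodes, and finally $t$. The resulting graph is acyclic, and every $P$-path and $Q$-path is directed from $s$ to $t$. Thus (a)–(c) hold for directed paths, and the proofs of Lemma 2 and Theorem 1 apply unchanged. ■

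## 3 | CONCLUSIONS

Three paths per edge turn a graph $H$ into a two-stage stochastic minimum $s-t$ cut instance with two scenarios and one terminal. Its optimal value is the number of edges of $H$ plus the size of a minimum vertex cover of $H$. This proves strong $\mathcal{NP}$-completeness of the decision version, for undirected and for acyclic directed graphs, using only the costs 0, 1 and 2 and without passing through multiterminal cuts.
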